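\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Super-approximation Rates of ReLU Neural Networks\\ on Arbitrary Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the doubling of approximation rates by bit extraction does not require a structured grid. In any dimension, a ReLU network of fixed width with about $\sqrt N$ parameters approximates a function in the $L_p$ or $W^1_p$ norm as well as the best finite element function on any mesh with $N$ elements, up to a constant and a modulus of continuity term. The mesh may be graded, anisotropic, nonconforming or curved. For conforming simplicial meshes in dimension at most three, depth can be traded for width down to polylogarithmic depth. For linear elements on weighted Delaunay meshes, $N$ can be replaced by the number of vertices. Consequently, under minimal smoothness, every finite element rate $N^{-s}$ becomes the rate $L^{-2s}$ in the depth $L$, up to logarithmic factors. The square root and the exponent $2s$ are optimal.
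\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) with the ReLU activation $\sigma(x)=\max(x,0)$ are widely used as trial functions for partial differential equations, and their natural benchmark is the finite element method. It is well understood that networks are no worse. Linear finite element functions are ReLU networks whose size is almost linear in the number $N$ of elements \cite{HLXZ,Longo}. Elements of higher order are reproduced exactly once powers of the ReLU are admitted \cite{HeXu,HuJinXu}. Such results transfer a finite element rate $N^{-s}$ to networks, but do not improve it.

Bit extraction, which originates in VC-dimension estimates \cite{BMM,BHLM}, can double a classical rate. This super-approximation has been proved for H\"older classes \cite{Yarotsky,LSYZ,Nagler}, for Sobolev and Besov classes \cite{Siegel,Yang}, and for Korobov classes \cite{YangLu}. Our starting point is the work of Li and Zhang \cite{LiZhang}, who doubled the $L_p$ and $W^1_p$ rates of sparse grid finite elements of any order. Yang and Fan \cite{YangFan} have since treated anisotropic and mixed Besov classes in $L_p$.

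All of these constructions use Cartesian grids, where the index of the cell containing $\bm x$ is read from the digits of $\bm x$. Meshes that resolve corners, edges, layers and interfaces have no such formula. A passage commented out in the source file of \cite{LiZhang} asks whether bit extraction can be combined with non-uniform grids such as those of \cite{Nitsche}. The closest published results known to us concern univariate free-knot splines \cite{DDFHP}, a univariate singular perturbation problem \cite{RSX}, and the memorization of $N$ separated points with about $\sqrt N$ parameters \cite{VYS}. We answer the question for all meshes in all dimensions.

\subsection{Main Results}
Throughout, $\Omega\subset(0,1)^d$ is an open Lipschitz domain, $1\le p\le\infty$ and $r\in\{0,1\}$. We write $W^0_p=L_p$ and abbreviate $\|\cdot\|=\|\cdot\|_{W^r_p(\Omega)}$. Two integers $k\ge0$ and $\kappa\ge d+1$ are fixed.

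\begin{definition}[Mesh]\label{def:mesh}
A \emph{mesh} is a finite family $\T$ of disjoint nonempty sets, called elements, that cover $\Omega$ up to a null set and have the form
\[
\tau=\{\bm x\in\Omega:\ g_{\tau,1}(\bm x)>0,\ \dots,\ g_{\tau,\kappa}(\bm x)>0\},
\]
where the $g_{\tau,j}$ are polynomials of degree at most $\kappa$. It is a \emph{conforming simplicial mesh} if the closures of its elements are simplices and any two of them are disjoint or meet in a common face. Let $S(\T)$ consist of all $u\in W^r_p(\Omega)$ that are polynomials of degree at most $k$ on each element, and put
\[
E(f,\T):=\min_{u\in S(\T)}\|f-u\|.
\]
\end{definition}

The definition includes every partition into simplices or boxes, with or without hanging nodes. It places no restriction on angles, element sizes or vertex degrees. For $f\in W^r_p(\Omega)$ we use the modulus of continuity
\[
\omega(f,h):=h\|f\|+\sum_{|\bm\alpha|\le r}\ \sup_{|\bm z|\le h}\|D^{\bm\alpha}f(\cdot+\bm z)-D^{\bm\alpha}f\|_{L_p(\Omega\cap(\Omega-\bm z))}.
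\]
In the next three theorems, the constants $W_0$, $C$ and $\gamma$ depend only on $\Omega,p,k,\kappa$.

\begin{theorem}\label{th:main}
Let $\T$ be any mesh with $N$ elements, let $f\in W^r_p(\Omega)$, and let $0<h\le1/2$. There is a ReLU DNN $\phi$ of width at most $W_0$ and depth
\[
L\le C\sqrt N\,\log^\gamma(N/h)
\]
such that
\begin{equation}\label{eq:main}
\|f-\phi\|\le C\big(E(f,\T)+\omega(f,h)\big).
\end{equation}
\end{theorem}

The network has $O(L)$ parameters. Some term like $\omega(f,h)$ is unavoidable, since $E(f,\T)$ can vanish when $f$ is not piecewise linear. It is inexpensive because $h$ enters the depth only through its logarithm.

\textbf{Sketch of proof}: We replace the best approximation $u\in S(\T)$ by a linear interpolant on a very fine uniform grid, sampled at randomly shifted nodes. A network reproduces this interpolant exactly if it can compute the nodal values. The coefficients of $u$ are stored by ordinary bit extraction, so the remaining task is to find the element containing a given point. We test all $N$ elements. They are divided into $\sqrt N$ groups, and the data of each group are interpolated by polynomials in one auxiliary variable. Substituting a large power of two for this variable turns each polynomial into a single weight. One pass through the membership test then treats a whole group. The results of all groups are added before any digit is extracted, so the extraction is paid for only once.

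The estimates of \cite{LiZhang,YangFan} allow depth to be traded for width. In the physical dimensions, this is possible on every conforming simplicial mesh.

\begin{theorem}\label{th:width}
In Theorem \ref{th:main}, suppose that $d\le3$ and that $\T$ is a conforming simplicial mesh. Then, for every $W\ge W_0$, the bound \eqref{eq:main} is attained by a ReLU DNN of width at most $W$ and depth
\[
L\le C\Big(1+\frac{\sqrt N}{W}\Big)\log^\gamma(N/h).
\]
\end{theorem}

\textbf{Sketch of proof}: We locate the point by a search that reads a table of almost linear size polylogarithmically many times. Each reading is a bit extraction, which can use the full width.

For $d\ge3$, a mesh with $V$ vertices may have on the order of $V^{\lceil d/2\rceil}$ elements, although a linear finite element function has only $V$ degrees of freedom. For Delaunay meshes, the network need not store the elements at all. Call a conforming simplicial mesh with vertices $\bm v_1,\dots,\bm v_V$ a \emph{weighted Delaunay mesh with $B$-bit data} if $\bm v_i\in2^{-B}\mathbb Z^d$ and there are integers $w_i$, $|w_i|\le2^B$, with the following property. For each element $\tau$, the affine function $\ell_\tau$ that takes the values $w_i$ at the vertices of $\tau$ satisfies $\ell_\tau(\bm v_j)<w_j$ at all other vertices. Nondegenerate Delaunay meshes correspond to $w_i$ proportional to $|\bm v_i|^2$.

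\begin{theorem}\label{th:delaunay}
Let $\T$ be a weighted Delaunay mesh with $V$ vertices and $B$-bit data, and let $u$ be continuous and piecewise linear on $\T$. For $f\in W^r_p(\Omega)$ and $0<h\le1/2$, there is a ReLU DNN $\phi$ of width at most $W_0$ and depth at most $C\sqrt V\,(B+\log(V/h))^\gamma$ such that
\[
\|f-\phi\|\le C\big(\|f-u\|+\omega(f,h)\big).
\]
\end{theorem}

The first two theorems double every algebraic finite element rate, however the meshes were produced.

\begin{corollary}\label{cor:rate}
Let $A,\alpha,s>0$. Suppose that $\omega(f,h)\le Ah^\alpha$ for $0<h\le1/2$, and that for every $N\ge N_0$ some mesh with at most $N$ elements satisfies $E(f,\T)\le AN^{-s}$. Then, for every $L\ge2$, there is a ReLU DNN $\phi$ of width at most $W_0$ and depth at most $L$ with
\[
\|f-\phi\|\le CA\,L^{-2s}(\log L)^{2s\gamma}.
\]
If $d\le3$ and the meshes are conforming and simplicial, then width $W\ge W_0$ and depth $L\ge C\log^\gamma W$ give the error $CA\,(WL)^{-2s}(\log (WL))^{2s\gamma}$. Here $C$ also depends on $\alpha,s,N_0$.
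\end{corollary}

As an example, let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedron, and let $f\in H^1_0(\Omega)$ solve $-\Delta f=g$ with $g\in H^{k-1}(\Omega)$, $k\ge2$. The anisotropic graded meshes of \cite{BNZ} give the $H^1$ error $CN^{-k/3}\|g\|_{H^{k-1}}$. Moreover, $\|f\|_{H^{3/2}}\le C\|g\|_{L_2}$ by \cite{JK}. Hence, in the range of $W$ and $L$ above,
\[
\|f-\phi\|_{H^1(\Omega)}\le C\,(WL)^{-2k/3}(\log (WL))^{2k\gamma/3}\,\|g\|_{H^{k-1}(\Omega)},
\]
whatever the strength of the corner and edge singularities.

The square root in Theorems \ref{th:main} and \ref{th:width} cannot be improved, even if only a fixed relative accuracy is required.

\begin{theorem}\label{th:lower}
Let $p<\infty$, and suppose that $S(\T)$ contains $M$ nonzero functions whose supports overlap only in null sets. If for every $u\in S(\T)$ there is a ReLU DNN $\phi$ of width at most $W$ and depth at most $L$ with $\|u-\phi\|\le\|u\|/(20(d+1))$, then $W^2L^2\log(2WL)\ge cM$, where $c>0$ depends only on $d$.
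\end{theorem}

One can take $M=N$ on every mesh if $r=0$, and on every simplicial mesh if $r=1$ and $k\ge d+1$, using element bubbles. Remark \ref{rem:sharp} shows that the exponent $2s$ is optimal as well.

\subsection{Related Techniques}
The proofs use several ideas from other areas. Evaluating one formula on many inputs by interpolating the inputs in an auxiliary variable comes from the Merlin--Arthur protocols of Aaronson and Wigderson \cite{AW} and Williams \cite{Williams}. In our setting, the network computes the prover's polynomial itself. A ReLU network cannot multiply two variable numbers exactly, and we avoid this operation with the register programs of Ben-Or and Cleve \cite{BC}. The search behind Theorem \ref{th:width} is due to Preparata and Tamassia \cite{PT}. Averaging an interpolant over translations appears in \cite{VS}, and shrinking a Lipschitz domain along a vector field appears in \cite{EG}. The use of residue classes of hat functions to suppress incorrect outputs follows Yarotsky \cite{Yarotsky}. The lower bound adapts an argument of Siegel \cite{Siegel}.

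Section \ref{sec:pre} collects network constructions and an interpolation estimate. Section \ref{sec:narrow} proves Theorems \ref{th:main} and \ref{th:delaunay}. Section \ref{sec:wide} proves Theorem \ref{th:width} and Corollary \ref{cor:rate}, and Section \ref{sec:lower} proves Theorem \ref{th:lower}. Open questions are stated in Section \ref{sec:conclusion}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\NN(W,L)$ is the set of ReLU DNNs with at most $L$ hidden layers of at most $W$ neurons each. Depths add under composition. Carrying a real number through a layer costs two neurons, since $x=\sigma(x)-\sigma(-x)$.
\item The positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $\Omega,p,k,\kappa$ and may change between occurrences. A network is \emph{narrow} if its width is at most $C$. Logarithms are to base $2$.
\item The Sobolev norm is $\|f\|=(\sum_{|\bm\alpha|\le r}\|D^{\bm\alpha}f\|_{L_p(\Omega)}^p)^{1/p}$. For $p=\infty$, all $p$-th power means are read as essential suprema.
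\item The \emph{code} of a bit string $(a_0,\dots,a_{S-1})$ is the integer $\sum_i2^ia_i$. A network \emph{realizes} a map between bit strings if it sends the code of each input to the code of the output.
\end{itemize}

\subsection{Some Lemmas}
The following form of bit extraction is the case $M=N$, $T=1$ of the cited theorem.

\begin{lemma}[Theorem 4.6 from \cite{Yang}]\label{le:table}
Let $W\ge32$ and $\theta_0,\dots,\theta_{S-1}\in\{0,1\}$. There is a network of width at most $W$ and depth at most $C(1+\sqrt S/W)$ that maps $i$ to $\theta_i$ for $0\le i<S$.
\end{lemma}

If $z$ is an integer with $0\le z<2^{i+1}$, its binary digit of weight $2^i$ equals
\begin{equation}\label{eq:digit}
\sigma(z-2^i+1)-\sigma(z-2^i).
\end{equation}
By subtracting $2^i$ times this digit and repeating, a narrow network of depth $O(S)$ can \emph{scan} an $S$-bit integer. That is, it produces the digits one after another and can accumulate any fixed linear combination of them. Note that \eqref{eq:digit} lies in $[0,1]$ for every real $z$.

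A \emph{circuit of size $S$} has at most $S$ bits, including its inputs, and each of its gates computes new bits from earlier ones. A gate is \emph{ordinary} if it is a Boolean function of two bits, and \emph{special} otherwise. A \emph{table gate} is a map $i\mapsto\theta_i$ as in Lemma \ref{le:table}. We use the standard fact that an algorithm with running time $T$ can be written as a circuit of size $T^{O(1)}$, in which accesses to a read-only memory and calls of a subroutine become special gates.

\begin{lemma}\label{le:circuit}
If every special gate of a circuit of size $S$ is realized in $\NN(W,L)$, then the circuit is realized in $\NN(W+C,\,CS(S+L))$.
\end{lemma}
\begin{proof}
Carry the code $z<2^S$ of all bits computed so far. To execute a gate, scan a copy of $z$ to form the code of its input, apply the network of the gate, and add the appropriate power of two times the result to $z$. An ordinary gate is a function on $\{0,1,2,3\}$ and has a network of constant size. A final scan forms the output.
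\end{proof}

We also need a consequence of the multivariate Remez inequality.

\begin{lemma}[\cite{BG}]\label{le:remez}
Let $g$ be a polynomial of degree at most $\kappa$ whose largest coefficient has modulus one. Then $\{\bm x\in[0,1]^d:|g(\bm x)|\le\delta\}$ has measure at most $C\delta^{1/\kappa}$ for every $\delta>0$.
\end{lemma}

\subsection{Interpolation on Shifted Grids}
To keep all sampling points inside $\Omega$, we first move them inward.

\begin{lemma}\label{le:inward}
There are a polynomial vector field $\bm\xi$ with rational coefficients and a number $\rho_0>0$ such that $\bm x+\rho\bm\xi(\bm x)+\rho\bm w\in\Omega$ whenever $\bm x\in\overline\Omega$, $|\bm w|\le4\sqrt d$ and $0<\rho\le\rho_0$.
\end{lemma}
\begin{proof}
Since $\Omega$ is Lipschitz, there are a finite open cover $\{O_j\}$ of $\overline\Omega$, vectors $\bm n_j$ and $c>0$ such that $\bm x+\rho(\bm n_j+\bm w)\in\Omega$ for $\bm x\in O_j\cap\overline\Omega$, $|\bm w|\le c$ and all $\rho>0$ below a fixed bound. Take a continuous partition of unity $\{\chi_j\}$ on $\overline\Omega$ with compact supports in the $O_j$. Starting from $\bm x$, perform the displacements $\rho\chi_j(\bm x)(\bm n_j+\bm w)$ one after another. For small $\rho$, the point stays in every $O_j$ with $\chi_j(\bm x)>0$, so it ends in $\Omega$. Thus $\sum_j\chi_j\bm n_j$ has the required property with radius $c$ in place of $4\sqrt d$. Approximate this field within $c/2$ by a polynomial with rational coefficients, and multiply the result by a large integer.
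\end{proof}

Let $\rho=2^{-m}\le\rho_0$. The Kuhn triangulation of $\rho\mathbb Z^d$ has the nodal basis $\Lambda(\bm x/\rho-\bm\nu)$, $\bm\nu\in\mathbb Z^d$, where
\[
\Lambda(\bm z)=\sigma\big(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\}\big).
\]
Each Kuhn simplex has an edge in every coordinate direction $\bm e_j$. Let $\mathcal I\subset\{0,\dots,2^m\}^d$ index the vertices of the Kuhn simplices that meet $\Omega$. For $\bm t\in[0,1]^d$ define
\[
\bm y_{\bm\nu}(\bm t):=\rho\bm\nu+\rho\bm\xi(\rho\bm\nu)+\rho\bm t,\qquad
\Pi_{\bm t}v(\bm x):=\sum_{\bm\nu\in\mathcal I}v(\bm y_{\bm\nu}(\bm t))\,\Lambda(\bm x/\rho-\bm\nu).
\]
If $\bm x\in\Omega$ belongs to a Kuhn simplex with vertex $\rho\bm\nu$, then, after decreasing $\rho_0$,
\begin{equation}\label{eq:ball}
|\bm y_{\bm\nu}(\bm t)-\bm x-\rho\bm\xi(\bm x)|\le3\sqrt d\,\rho.
\end{equation}
By Lemma \ref{le:inward}, the ball described by \eqref{eq:ball} lies in $\Omega$, at distance at least $\rho$ from $\partial\Omega$. It also lies within distance $C_0\rho$ of $\bm x$, for a constant $C_0\ge1$.

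\begin{lemma}\label{le:sampling}
If $v\in W^r_p(\Omega)$ and $C_0\rho\le h$, then
\[
\Big(\int_{[0,1]^d}\|v-\Pi_{\bm t}v\|^p\,d\bm t\Big)^{1/p}\le C\omega(v,h).
\]
\end{lemma}
\begin{proof}
Let $\bm x\in\Omega$ lie in the interior of a Kuhn simplex. Summing over its vertices, we have
\[
|v(\bm x)-\Pi_{\bm t}v(\bm x)|\le\sum_{\bm\nu}|v(\bm x)-v(\bm y_{\bm\nu}(\bm t))|.
\]
If $r=1$, let $[\rho\bm\nu,\rho(\bm\nu+\bm e_j)]$ be its edge in direction $\bm e_j$. Then $\bm y_{\bm\nu+\bm e_j}(\bm t)-\bm y_{\bm\nu}(\bm t)=\rho\bm e'$, where $\bm e'=\bm e_j+O(\rho)$ does not depend on $\bm t$. The segment between these two points lies in the ball \eqref{eq:ball}. For almost every $\bm t$,
\[
\partial_j\Pi_{\bm t}v(\bm x)=\int_0^1\nabla v(\bm y_{\bm\nu}(\bm t)+\theta\rho\bm e')\cdot\bm e'\,d\theta,
\]
and therefore
\[
|\partial_j(v-\Pi_{\bm t}v)(\bm x)|\le C\rho|\nabla v(\bm x)|+C\int_0^1|\nabla v(\bm y_{\bm\nu}(\bm t)+\theta\rho\bm e')-\nabla v(\bm x)|\,d\theta.
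\]
As $\bm t$ varies, each evaluation point $\bm y$ in these bounds is uniformly distributed on a cube of side $\rho$ that lies in $\Omega$ and within distance $C_0\rho$ of $\bm x$. For $g=D^{\bm\alpha}v$ with $|\bm\alpha|\le r$, the mean of $|g(\bm y)-g(\bm x)|^p$ is thus at most
\[
\rho^{-d}\int_{|\bm z|\le C_0\rho,\ \bm x+\bm z\in\Omega}|g(\bm x+\bm z)-g(\bm x)|^p\,d\bm z.
\]
Integration in $\bm x$ and Fubini's theorem prove the claim. For $p=\infty$, use $|g(\bm y)-g(\bm x)|\le\omega(v,h)$ for almost all $(\bm x,\bm t)$.
\end{proof}

The next lemma passes from nodal values to the interpolant without any exceptional region. This is what gives control of the gradient.

\begin{lemma}\label{le:realize}
For $\bm\nu\in\mathcal I$, let $U_{\bm\nu}=\sum_{i<S}\eta_iU_{\bm\nu,i}$, with bits $U_{\bm\nu,i}$ and real weights $\eta_i$ independent of $\bm\nu$. Suppose that the map from the binary digits of $\bm\nu\in\mathcal I$ to $(U_{\bm\nu,i})_{i<S}$ is realized by $\Psi\in\NN(W,L)$. Then some $\phi\in\NN(W+C,\,C(L+m+S))$ satisfies
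\[
\phi(\bm x)=\sum_{\bm\nu\in\mathcal I}U_{\bm\nu}\Lambda(\bm x/\rho-\bm\nu)\qquad\text{for all }\bm x\in\Omega.
\]
\end{lemma}
\begin{proof}
Fix $\bm c\in\{0,1,2,3\}^d$. Put $\bm z=\bm x/\rho-\bm c\in[-3,2^m]^d$ and $\Lambda_{\bm c}(\bm x)=\sum_{\bm i\in\mathbb Z^d}\Lambda(\bm z-4\bm i)$. We use two univariate narrow networks of depth $O(m)$.

The first computes $\chi(z)=\sigma(1-\operatorname{dist}(z,4\mathbb Z))$. The distance is obtained by applying $z\mapsto|z|$ and then the folds $z\mapsto2^j-|z-2^j|$ for $j=m+1,\dots,1$.

The second computes a function $\iota$ with $\iota(z)=i$ whenever $|z-4i|\le1$ and $0\le i<2^{m+1}$. Indeed, if $i<2^{j+1}$, the digit of $i$ of weight $2^j$ equals $\sigma(z-2^{j+2}+3)-\sigma(z-2^{j+2}+2)$. Subtract $2^{j+2}$ times this digit from $z$ and repeat.

Apply $\iota$ componentwise. Since $0\le\Lambda(\bm z)\le\sigma(1-|z_j|)$ for every $j$,
\[
\Lambda_{\bm c}(\bm x)=\min\{\Lambda(\bm z-4\iota(\bm z)),\chi(z_1),\dots,\chi(z_d)\}.
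\]
To see this, note that both sides vanish if some $\chi(z_j)=0$, and that otherwise $\iota(\bm z)$ is the only index that can contribute to $\Lambda_{\bm c}$.

The code of $\bm\nu=\bm c+4\iota(\bm z)$ is a linear function of $\bm\nu$. Feed it to $\Psi$ and scan the output. This gives numbers $\widetilde U_i\in[0,1]$. If $\Lambda_{\bm c}(\bm x)>0$, then $\bm\nu\in\mathcal I$ and $\widetilde U_i=U_{\bm\nu,i}$, so that
\[
\sum_{i<S}\eta_i\min\{\widetilde U_i,\Lambda_{\bm c}(\bm x)\}=U_{\bm\nu}\Lambda(\bm x/\rho-\bm\nu).
\]
If $\Lambda_{\bm c}(\bm x)=0$, the left side vanishes whatever $\Psi$ returns. Run these networks in series for the $4^d$ choices of $\bm c$, carrying $\bm x$ and the partial sum.
\end{proof}

\section{Approximation by ReLU DNNs of Fixed Width}\label{sec:narrow}
The proofs in this section rely on the following proposition, whose proof is given in Section \ref{sec:count}. A \emph{formula} is a binary tree of NAND gates whose leaves are variables.

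\begin{proposition}\label{prop:count}
Let $F(\bm a,\bm z)$ be a formula of depth $D$ in two bit strings, where $\bm a$ has length $S$. For arbitrary strings $\bm z_1,\dots,\bm z_N$, called records, the map
\[
\bm a\longmapsto\#\{i:F(\bm a,\bm z_i)=1\}
\]
is realized by a narrow network of depth at most $C4^D\sqrt N\,(S+\log(2N))$.
\end{proposition}

We call such a map a \emph{counting gate}. Addition, multiplication and comparison of $b$-bit integers have circuits of bounded fan-in and depth $O(\log b)$ \cite[Chapter 3]{Wegener}, and hence formulas of such depth. Thus, if $F$ consists of a fixed number of these operations on integers with $b^{O(1)}$ bits, and $b\ge\log(2N)$, the counting gate has depth $\sqrt N\,b^{O(1)}$.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:mainproof}
Choose $u\in S(\T)$ with $\|f-u\|=E(f,\T)$. Since $\omega(u,h)\le\omega(f,h)+C\|f-u\|$, it suffices to find $\phi$ with
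\begin{equation}\label{eq:goal}
\|u-\phi\|\le C\omega(u,h).
\end{equation}
By homogeneity we may assume $\|u\|=1$, so that $\omega(u,h)\ge h$. Let $\rho=2^{-m}$ be the largest power of two with $\rho\le\min\{\rho_0,h/C_0\}$.

\textbf{Step 1} Choose the sampling points.

Let $\mathcal G$ be a family of at most $CN$ nonzero polynomials of degree at most $\kappa$ that contains all $g_{\tau,j}$. (Further members are needed only in Section \ref{sec:wide}.) Scale each member by a positive factor so that its largest coefficient has modulus one.

By Lemma \ref{le:sampling} and Markov's inequality, the bound
\begin{equation}\label{eq:goodshift}
\|u-\Pi_{\bm t}u\|\le C\omega(u,h)
\end{equation}
holds on a set of shifts $\bm t$ of measure at least $1/2$. By Lemma \ref{le:remez}, the shifts for which $|g(\bm y_{\bm\nu}(\bm t))|\le\delta$ for some $g\in\mathcal G$ and $\bm\nu\in\mathcal I$ have measure at most $CN\rho^{-2d}\delta^{1/\kappa}$. This is less than $1/2$ for $\delta=(c\rho^{2d}/N)^\kappa$ with $c$ small. We can therefore fix $\bm t$ so that \eqref{eq:goodshift} holds and the points $\bm y_{\bm\nu}=\bm y_{\bm\nu}(\bm t)$ satisfy
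\begin{equation}\label{eq:margin}
|g(\bm y_{\bm\nu})|>\delta\qquad\text{for all }g\in\mathcal G,\ \bm\nu\in\mathcal I.
\end{equation}

\textbf{Step 2} Round the data.

The ball of radius $c\delta$ about $\bm y_{\bm\nu}$ lies in $\Omega$, and by \eqref{eq:margin} no member of $\mathcal G$ vanishes on it. Hence it lies in a single element $\tau(\bm\nu)$. Call the elements that arise in this way \emph{sampled}. We have $\|u\|_{L_1(\Omega)}\le1$. Equivalence of norms on polynomials, scaled to this ball, shows that the monomial coefficients of $u$ on a sampled element are at most $C\delta^{-d-k}$. The polynomials on the other elements are never used.

Take $b=\lceil C_1\log(1/\delta)\rceil$ with $C_1$ large. Then
\[
m+\log(2N)\le b\le C\log(N/h).
\]
A circuit with $b^{O(1)}$ ordinary gates computes from $\bm\nu$ a point $\bm x_{\bm\nu}\in2^{-b}\mathbb Z^d$ with $|\bm x_{\bm\nu}-\bm y_{\bm\nu}|\le C2^{-b}$. It evaluates the fixed polynomial $\bm\xi$ and uses a stored approximation of $\rho\bm t$. In particular, $\bm x_{\bm\nu}\in\tau(\bm\nu)$.

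Let a tilde denote rounding the coefficients of a polynomial to multiples of $2^{-b}$. For $g\in\mathcal G$ we have $|\widetilde g(\bm x_{\bm\nu})-g(\bm y_{\bm\nu})|\le C2^{-b}<\delta$, so
\begin{equation}\label{eq:sign}
\operatorname{sign}\widetilde g(\bm x_{\bm\nu})=\operatorname{sign}g(\bm y_{\bm\nu}).
\end{equation}
Let $u_\tau$ be the polynomial that equals $u$ on $\tau$, and put $U_{\bm\nu}=\widetilde u_{\tau(\bm\nu)}(\bm x_{\bm\nu})$. This number differs from $u(\bm y_{\bm\nu})$ by at most $C\delta^{-d-k}2^{-b}$. Hence
\begin{equation}\label{eq:nodal}
|U_{\bm\nu}-u(\bm y_{\bm\nu})|\le\rho^2.
\end{equation}
The numbers $U_{\bm\nu}$ have fixed-point representations with $O(b)$ bits. Using two's complement for the sign, they have the form required in Lemma \ref{le:realize}.

\textbf{Step 3} Locate the element and construct $\phi$.

Number the elements $\tau_1,\dots,\tau_N$. Let the record $\bm z_i$ consist of the digits of $i$ and of the coefficients of $\widetilde g_{\tau_i,1},\dots,\widetilde g_{\tau_i,\kappa}$. For each digit position $l$, consider the following condition on a point and a record: all $\kappa$ polynomials in the record are positive at the point, and the $l$-th digit of the index in the record is one. It is a formula of depth $O(\log b)$.

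By \eqref{eq:sign}, at the point $\bm x_{\bm\nu}$ only the record of $\tau(\bm\nu)$ passes the positivity test. The number of records satisfying the condition is therefore the $l$-th digit of the index of $\tau(\bm\nu)$. Thus $O(b)$ counting gates produce this index. Then $O(b)$ table gates with $O(N)$ entries produce the coefficients of $\widetilde u_{\tau(\bm\nu)}$, and ordinary gates evaluate $U_{\bm\nu}$.

The resulting circuit for $\bm\nu\mapsto U_{\bm\nu}$ has size $b^{O(1)}$. By Proposition \ref{prop:count} and Lemma \ref{le:table}, its special gates are narrow networks of depth $\sqrt N\,b^{O(1)}$. Lemmas \ref{le:circuit} and \ref{le:realize} give a narrow network $\phi$ of depth $\sqrt N\,b^{O(1)}$ that equals $\sum_{\bm\nu}U_{\bm\nu}\Lambda(\bm x/\rho-\bm\nu)$ on $\Omega$. By \eqref{eq:nodal},
\[
\|\phi-\Pi_{\bm t}u\|_{W^1_\infty(\Omega)}\le C\rho\le C\omega(u,h).
\]
Together with \eqref{eq:goodshift}, this proves \eqref{eq:goal}. \qed

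\subsection{Proof of Theorem \ref{th:delaunay}}
We apply Steps 1 and 2 above to the given function $u$, with $k=1$. Since $N\le V^{d+1}$, we may take $b\ge B$ with $b\le C(B+\log(V/h))$. It remains to compute numbers $U_{\bm\nu}$ satisfying \eqref{eq:nodal} by a circuit of size $b^{O(1)}$ whose special gates are narrow networks of depth $\sqrt V\,b^{O(1)}$.

Let $\tau=\tau(\bm\nu)$, and consider the linear program
\begin{equation}\label{eq:lp}
\text{maximize }\ell(\bm x_{\bm\nu})\text{ over affine }\ell,\quad\text{subject to }\ell(\bm v_i)\le w_i\text{ for }1\le i\le V.
\end{equation}
The function $\ell_\tau$ is feasible. Write $\bm x_{\bm\nu}=\sum\lambda_i\bm v_i$ in barycentric coordinates of $\tau$, all of which are positive. Every feasible $\ell$ satisfies $\ell(\bm x_{\bm\nu})\le\sum\lambda_iw_i=\ell_\tau(\bm x_{\bm\nu})$, with equality only for $\ell=\ell_\tau$. So $\ell_\tau$ is the unique maximizer, and its active constraints are exactly the vertices of $\tau$.

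By \cite[Theorem 6.4.9]{GLS}, a rational linear program can be solved exactly with a subroutine that either confirms feasibility of a given point or returns a violated constraint. The number of steps is polynomial in the dimension and in the bit lengths of the objective and of a single constraint. It does not depend on the number of constraints. For \eqref{eq:lp} it is $b^{O(1)}$.

To implement the subroutine, use the records $(i,\bm v_i,w_i)$. After the denominators of $\ell$ are cleared, the condition ``$\ell(\bm v_i)>w_i$ and $i\le j$'' is a formula of depth $O(\log b)$ in $(\ell,j)$ and the record. Bisection on $j$ with counting gates finds a violated constraint if there is one, and table gates retrieve it. Once $\ell_\tau$ is known, the same procedure with equality lists the $d+1$ vertices of $\tau$.

By Step 2, the values of $u$ at vertices of sampled elements are at most $C\delta^{-d-1}$. We round them to multiples of $2^{-b}$ and store them in tables with $O(V)$ entries. Computing the $\lambda_i$ in rational arithmetic, forming the weighted sum and rounding gives \eqref{eq:nodal}. The last paragraph of Step 3 now applies with $V$ in place of $N$. \qed

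\subsection{Proof of Proposition \ref{prop:count}}\label{sec:count}
Let $n=\lceil\sqrt N\rceil$. By adding a flag bit to the records and two levels to $F$, we can pad the list with records that are never counted. We may thus assume that the records are $\bm z_{ij}$, $1\le i,j\le n$. Denote the required count by $\Gamma(\bm a)$.

\textbf{Step 1} Express the count through one univariate polynomial.

Replace each NAND gate with inputs $v_1,v_2$ by $1-v_1v_2$. This gives an integer polynomial $P(\bm a,\bm z)$ of degree at most $2^D$ that agrees with $F$ on bit strings. Choose a prime $q$ with $n^2<q\le2n^2$. For each $i$, Lagrange interpolation modulo $q$ gives a vector $\bm Z_i(X)$ of polynomials of degree less than $n$, with coefficients in $\{0,\dots,q-1\}$, such that
\[
\bm Z_i(j)\equiv\bm z_{ij}\pmod q,\qquad 1\le j\le n.
\]
Define, over the integers and without reduction,
\[
G(X):=\sum_{i=1}^nP(\bm a,\bm Z_i(X))=\sum_{0\le l<n2^D}G_lX^l.
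\]
Let $\mu_l\in\{0,\dots,q-1\}$ be the residue of $\sum_{j=1}^nj^l$. Then
\begin{equation}\label{eq:count}
\Gamma(\bm a)\equiv\sum_{j=1}^nG(j)\equiv\sum_l\mu_lG_l\pmod q.
\end{equation}
Since $0\le\Gamma(\bm a)<q$, this congruence determines $\Gamma(\bm a)$.

To bound the coefficients, put $K=nq+1$. At a leaf of the formula, the sum of the absolute values of the coefficients is at most $K-1$. This sum is submultiplicative, and $1+(y-1)^2\le y^2-1$ for $y\ge2$. By induction, it is at most $K^{2^j}-1$ for a subformula of depth $j$. Hence $|G_l|<2^{\beta-1}$ for all $\bm a$ and $l$, with an integer $\beta\le C2^D\log(2N)$.

\textbf{Step 2} Compute the integer $G(2^\beta)$.

In $P(\bm a,\bm Z_i(2^\beta))$, each leaf is a bit of $\bm a$ or a fixed integer. The network carries three real registers $R_1,R_2,R_3$. An \emph{elementary operation} has the form $R\leftarrow R\pm vR'$, where $R,R'$ are distinct registers and $v$ is a leaf or the number $1$.

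We claim that if $v$ is the value of a subformula of depth $j$, then $R\leftarrow R\pm vR'$ is a composition of at most $(4^{j+1}-1)/3$ elementary operations. Let $v=1-v_1v_2$ and let $R''$ be the third register. The sequence
\[
R\leftarrow R-v_1R'',\qquad R''\leftarrow R''+v_2R',\qquad R\leftarrow R+v_1R'',\qquad R''\leftarrow R''-v_2R'
\]
adds $v_1v_2R'$ to $R$ and leaves the other registers unchanged. Reversing the signs in its first and third operations subtracts $v_1v_2R'$ instead. One more operation accounts for the constant $1$, and the claim follows by induction.

Starting from $(R_1,R_2,R_3)=(0,1,0)$, perform $R_1\leftarrow R_1+P(\bm a,\bm Z_i(2^\beta))R_2$ for $i=1,\dots,n$. After $O(4^Dn)$ elementary operations, $R_1=G(2^\beta)$. An elementary operation with a fixed multiplier is a linear map. If the multiplier is a bit $a$, we obtain it by scanning the code of $\bm a$ and use
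\[
aR'=\sigma\big(R'-Q(1-a)\big)-\sigma\big(-R'-Q(1-a)\big),
\]
where $Q$ bounds all register values over the finitely many inputs. This step is a narrow network of depth $O(4^DnS)$.

\textbf{Step 3} Extract the count.

Add the constant $\sum_l2^{\beta-1}2^{\beta l}$ to $G(2^\beta)$. The result is a nonnegative integer with at most $n2^D\beta$ bits, whose digits in base $2^\beta$ are $G_l+2^{\beta-1}$. Each $G_l$ is thus a fixed affine function of its binary digits. A single scan, of depth $O(n2^D\beta)$, therefore produces
\[
A=\sum_l\mu_lG_l+qn2^{D+\beta},\qquad 0\le A<qn2^{D+\beta+1}.
\]
For $j=\lceil\log n\rceil+D+\beta,\dots,0$, subtract $2^jq$ from $A$ if $A\ge2^jq$. The indicator of this condition is $\sigma(A-2^jq+1)-\sigma(A-2^jq)$. What remains is $A$ modulo $q$, which equals $\Gamma(\bm a)$ by \eqref{eq:count}. The total depth is $O(4^Dn(S+\log(2N)))$. \qed

\section{Approximation by ReLU DNNs of Arbitrary Width}\label{sec:wide}
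We now replace the counting gates by table gates. The next proposition is essentially due to Preparata and Tamassia \cite{PT}. We include a proof because we need to know exactly how the search accesses the query point.

\begin{proposition}\label{prop:search}
Let $d\le3$, and let $\T$ be a conforming simplicial mesh with $N$ elements. There are a list of $O(N)$ nonzero affine functions, a read-only memory of $O(N\log^2(2N))$ bits, and an algorithm with running time polynomial in $\log(2N)$ that finds the element containing any $\bm x\in\Omega$ at which no function in the list vanishes. The algorithm accesses $\bm x$ only by asking for the signs of functions in the list.
\end{proposition}

\subsection{Proofs of Theorem \ref{th:width} and Corollary \ref{cor:rate}}
\begin{proof}[Proof of Theorem \ref{th:width}]
Include the list from Proposition \ref{prop:search} in the family $\mathcal G$ of Section \ref{sec:mainproof}, and keep Steps 1 and 2. Run the search for the point $\bm y_{\bm\nu}$. By \eqref{eq:sign}, each question about a sign can be answered by reading $\widetilde g$ from a table and evaluating it at $\bm x_{\bm\nu}$. Thus $\bm\nu\mapsto U_{\bm\nu}$ is computed by a circuit of size $b^{O(1)}$ whose special gates are all tables with at most $Nb^{O(1)}$ entries. By Lemma \ref{le:table}, each has width at most $W/2$ and depth $(1+\sqrt N/W)b^{O(1)}$. If $W_0$ is large enough, Lemmas \ref{le:circuit} and \ref{le:realize} give the stated width and depth. The error estimate is unchanged.
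\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
In the first assertion put $W=W_0$. In both cases take
\[
N=\big\lfloor c(WL)^2/\log^{2\gamma}(WL)\big\rfloor,\qquad h=N^{-s/\alpha}/2.
\]
If $N<\max\{N_0,1\}$, then $WL$ is bounded and $\phi=0$ suffices, because $\|f\|\le2\omega(f,1/2)\le2A$. Otherwise $\log(N/h)\le C\log(WL)$. For small $c$, the depth in Theorem \ref{th:main} is then at most $L$. The same holds in Theorem \ref{th:width} if $L\ge C\log^\gamma W$ with $C$ large. The right side of \eqref{eq:main} is at most $CAN^{-s}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}
We treat $d=3$. The case $d=2$ is the planar search in Step 1, and $d=1$ is bisection.

Fix a triangulation of $\overline\Omega$ that is independent of $\T$. With $O(1)$ sign tests we find a simplex $\Delta$ of it that contains $\bm x$. The full-dimensional polytopes $\overline\tau\cap\Delta$, which we call cells, subdivide $\Delta$ face to face. Each has $O(1)$ faces. Choose coordinates so that the vertices of this subdivision have distinct heights $x_3$ and no two-dimensional face is parallel to the $x_2$-axis. Bisection finds the slab between consecutive vertex heights that contains $\bm x$.

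\textbf{Step 1} Search in a horizontal section.

The section through $\bm x$ is a subdivision of a convex polygon into convex polygons. Its \emph{nodes} come from edges and its \emph{arcs} from two-dimensional faces. In the section, regard $x_1$ as horizontal and $x_2$ as vertical, and direct all arcs to the right. By convexity, every node except the leftmost has an incoming arc, and every node except the rightmost has an outgoing arc.

We define two forests on the arcs. In $\mathcal F^-$, the parent of an arc is the top incoming arc at its left end. In $\mathcal F^+$, its parent is the bottom outgoing arc at its right end. Siblings, and likewise roots, are ordered from bottom to top. Let $\pi(a)$ be the rank of $a$ in the preorder traversal of $\mathcal F^-$, in which the descendants of an arc occupy the ranks immediately after it. The arc $a$ and its ancestors in both forests form a monotone path $P(a)$ from the leftmost to the rightmost node.

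Consider a vertical line through the polygon that contains no node, and let $a^*$ be the arc of $P(a)$ that it crosses. We claim that every other arc $a'$ crossing this line satisfies
\begin{equation}\label{eq:order}
\pi(a')<\pi(a)\ \text{ if $a'$ is below $a^*$},\qquad \pi(a')>\pi(a)\ \text{ if $a'$ is above $a^*$}.
\end{equation}
Move the line from left to right. At a node, the incoming arcs are replaced by the children in $\mathcal F^-$ of the top one. By induction, the arcs on the line have increasing ranks from bottom to top, and none is an ancestor of another. This proves \eqref{eq:order} as long as $a^*$ is $a$ or an ancestor of $a$ in $\mathcal F^-$.

Further to the right, \eqref{eq:order} and the inequality $\pi(a^*)\ge\pi(a)$ are preserved at each node. If the node is on or above $P(a)$, so are the new arcs, because $P(a)$ continues along bottom outgoing arcs. Their parent has rank at least $\pi(a)$, so their ranks exceed $\pi(a)$. If the node is below $P(a)$, the parent of the new arcs has rank less than $\pi(a)$ and is not an ancestor of $a$. Its children then also have rank less than $\pi(a)$. This proves the claim.

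Let $a_0$ be the arc immediately below $\bm x$. We maintain an interval of ranks containing $\pi(a_0)$ and let $a$ have the middle rank. Bisection along $P(a)$ finds the arc $a^*$ on the vertical line through $\bm x$. If $\bm x$ lies in a cell adjacent to $a^*$, we stop. Otherwise $a_0\ne a^*$, and $a_0$ lies on the same side of $a^*$ as $\bm x$. Then \eqref{eq:order} halves the interval.

The search takes $O(\log^2(2N))$ steps. Every test compares $\bm x$ with a horizontal plane through a vertex, the plane of a face, or a plane through an edge parallel to the $x_2$-axis. There are $O(N)$ such planes.

\textbf{Step 2} Store the forests of all slabs.

Besides incidence data of size $O(N)$, Step 1 needs the arc of a given rank, the depth of an arc, and its ancestor at a given depth. Represent each forest by its sequence of balanced parentheses. Store this sequence in the leaves of a balanced binary tree, whose inner nodes record the length, the total excess of opening parentheses, and the least prefix excess of their subsequences. Each of the three queries then takes time $O(\log(2N))$. So does detaching or attaching a subtree, which requires $O(1)$ splits and joins of sequences (cf.\ \cite{NS}).

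Let the height increase. The arcs at a node keep their directions for as long as the node exists, so the forests are constant in each slab. When the height passes a vertex, only the arcs of faces containing that vertex appear, disappear or change an end. All other arcs keep their parents and their relative order among siblings. Hence $O(1)$ detachments and attachments suffice for each incidence of a vertex with a face. The whole sweep makes $O(N)$ updates, and therefore $O(N\log(2N))$ writes to memory.

Record every write as a triple of address, time and value, and sort the triples. The content of any address in any slab can then be found by bisection, as in \cite{DSST}. The triples occupy $O(N\log^2(2N))$ bits. \qed

\section{Optimality}\label{sec:lower}
\begin{proof}[Proof of Theorem \ref{th:lower}]
Normalize the given functions $\psi_1,\dots,\psi_M$ so that $\|\psi_i\|=1$. After reducing $M$ by a factor of at most $d+1$, we may assume that one derivative $D=D^{\bm\alpha}$ with $|\bm\alpha|\le r$ satisfies $\|D\psi_i\|_{L_p}^p\ge1/(d+1)$ for all $i$. For $\bm\varepsilon\in\{-1,1\}^M$ put $u_{\bm\varepsilon}=\sum_i\varepsilon_i\psi_i$. By assumption, there is $\phi_{\bm\varepsilon}\in\NN(W,L)$ with $\|u_{\bm\varepsilon}-\phi_{\bm\varepsilon}\|^p\le M/(20(d+1))$.

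Draw independent points $\bm x_i$ with densities proportional to $|D\psi_i|^p$. Call $i$ \emph{wrong} for $\bm\varepsilon$ if $Du_{\bm\varepsilon}(\bm x_i)D\phi_{\bm\varepsilon}(\bm x_i)\le0$. In that case $|D(u_{\bm\varepsilon}-\phi_{\bm\varepsilon})(\bm x_i)|\ge|D\psi_i(\bm x_i)|$. The expected number of wrong indices is thus at most $(d+1)\|u_{\bm\varepsilon}-\phi_{\bm\varepsilon}\|^p\le M/20$. Averaging over $\bm\varepsilon$, we can fix the points so that at least half of all $\bm\varepsilon$ have at most $M/10$ wrong indices. We may also require that every $\phi_{\bm\varepsilon}$ is affine near every $\bm x_i$, since this holds almost surely.

A Hamming ball of radius $M/10$ has at most $2^{M/2}$ elements. The functions $D\phi_{\bm\varepsilon}$ therefore produce at least $2^{M/2-1}$ patterns of positivity on the points $\bm x_i$. At these points, $D\phi_{\bm\varepsilon}$ agrees with $\phi_{\bm\varepsilon}$ or with a difference quotient of it, and hence with a member of $\NN(2W,L)$. By the Sauer--Shelah lemma, this class has VC-dimension at least $cM$. By \cite{BHLM}, its VC-dimension is at most $CW^2L^2\log(2WL)$.
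\end{proof}

\begin{remark}\label{rem:sharp}
Let $\Omega$ be the unit cube, $k\ge1$ and $p<\infty$. A uniform Kuhn mesh with $N$ elements carries $cN$ hat functions whose supports have disjoint interiors. Every continuous piecewise linear $u$ on it satisfies $\omega(u,h)\le C\min\{1,(N^{1/d}h)^{1/p}\}\|u\|$. Hence $f=N^{-s}u/\|u\|$ satisfies the assumptions of Corollary \ref{cor:rate} with $\alpha=\min\{1/p,sd\}$ and $A\le C$. Take $N$ to be a large multiple of $W^2L^2\log(2WL)$. By Theorem \ref{th:lower}, one such $f$ has distance at least $c(W^2L^2\log(2WL))^{-s}$ from $\NN(W,L)$. So the exponent $2s$ in the corollary cannot be increased.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have shown that ReLU DNNs with about $\sqrt N$ parameters match the best $L_p$ and $W^1_p$ approximation from any finite element space with $N$ elements, in every dimension, and that the square root is optimal. Super-approximation is therefore available for adaptive and anisotropic methods as well as for Cartesian and sparse grids. Like other results based on bit extraction, ours concern expressivity in exact arithmetic and say nothing about training.

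Two questions remain open. The first is the optimal power of the logarithm, which we have not tried to find. The second is whether Theorem \ref{th:width} holds for $d\ge4$. Applying Proposition \ref{prop:count} to several parts of the list in parallel gives depth about $\sqrt{N/W}$, whereas the lower bound is about $\sqrt N/W$. An extension of Proposition \ref{prop:search} to higher dimensions would close this gap.

\end{document}
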